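# Frequency Reserve and Power Sharing in Constant-Flow Heating Networks with Temperature Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much frequency regulation a district heating system can guarantee when every temperature in it, and not only the average, must stay in a common band. For constant mass flows, any topology, and heat pumps without individual power limits, an explicit frequency-domain formula gives the narrowest possible band up to logarithmic factors. The lower bound holds for all controllers, even with full preview, and a stable linear allocation attains the upper bound. We then consider lossless networks with $\beta$ loops, $m$ heat pumps and $n$ mixing cells per pipe. For almost all transit times and up to logarithms, the band grows like $n^{1/\beta}$ under fixed participation factors, but only like $n^{1/(\beta+2m-2)}$ under the best allocation.

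## I. Introduction

The electrification of heating connects power grids to large volumes of circulating hot water. A heat pump can change its consumption within seconds, and the water stores the resulting surplus or deficit. A district heating system can therefore serve the grid much as a battery does.

However, a battery has known power and energy ratings, while those of a heating network are set by temperature limits at many locations. Heat injected at a pump travels as a wave and later returns to a pump. A request that is in step with this circulation builds up large local deviations while hardly changing the stored energy. With several heat pumps, the outcome also depends on how the request is shared.

Stability of combined heat and power networks has been studied in [1]–[4] on the basis of the heating model in [5]. Qin and Lestas [1], [2] showed that feedback of the average temperature gives stability and optimal power sharing. Their scheme treats the network as one thermal inertia, and their results do not bound local temperatures under persistent requests. Yi and Lestas [4] observed that transport modes amplify mid-frequency disturbances and attenuated them by $\mathcal H_\infty$ design. Battery models with guarantees exist for thermostatic loads [6], but involve no transport. Pipe storage and heat pump reserves have also been optimized numerically over finite horizons [7], [8]. To our knowledge, the reserve that a heating network can guarantee under the best possible control has not been characterized.

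This paper gives such a characterization for constant flows and heat pumps without individual power limits. There are two main contributions.

First, we show that the stored energy and the response to sinusoids determine the reserve up to logarithmic factors, and that one logarithm is unavoidable. This is a peak-to-peak problem in the sense of [9]. For general linear systems, the gap between peak gain and frequency response can be proportional to the order [10], and a lower bound on a transfer function does not control the peak gain of its inverse [11]. Our factors do not depend on the order of the model, and the result extends to heat losses and transport delays. The allocation uses dynamic participation factors, a notion from [12], and is compatible with both modes of [1].

Second, for lossless networks close to plug flow with generic transit times, we find the exact exponent with which the reserve decays under three sharing rules. An extra heat pump leaves the exponent unchanged under fixed participation factors. It counts as one extra loop if the pumps hold a common temperature, and as two extra loops under the best allocation.

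Section II introduces notation and Section III the model. Sections IV and V contain the results on reserve capacity and power sharing. Section VI treats general pipe dynamics, Section VII gives an example, and Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $\mathbf 1$ for the vector of ones, $\mathrm i$ for the imaginary unit, and $\log^+x=\max\{0,\log x\}$. Signals vanish for $t<0$, and $\|\cdot\|_\infty$ is the supremum over time and components. The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise.

A *kernel* $G(s)$ is the Laplace transform of a finite real measure on $[0,\infty)$, and $\|G\|$ is the total variation of that measure. Kernels form a Banach algebra and act on signals by convolution, with $\|Gu\|_\infty\le\|G\|\|u\|_\infty$. A kernel is *nonnegative* if its measure is, and it is a *probability kernel* if also $G(0)=1$. For a probability kernel with finite mean, $(1-G)/s$ is a nonnegative kernel whose norm is that mean.

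The heating network is a strongly connected directed graph $(N_h,E_h)$. Each node $k$ is a well-mixed volume $V_k>0$. Both the heat nodes and the heat edges of [1] are nodes here. Each edge $e$ carries a constant flow $q_e>0$, and the inflow and outflow of node $k$ both equal $q_k$. The heat capacity per unit volume is normalized to one.

The heat pumps occupy a set $H\subseteq N_h$ of $m\ge1$ nodes. They are connected to one bus of the power network and have the same constant coefficient of performance $C_o$.

## III. Model Formulation

### A. Heating system

The temperature deviations from an operating point obey [1], [5]

$$V_k\dot T_k=\sum_{e:\,l\to k}q_e(T_l-T_k)+h_k,\qquad T(0)=0. \tag{1}$$

In matrix form, $V\dot T=-AT+h$ with $A\mathbf 1=0$ and $\mathbf 1^TA=0$. Except in Corollary 6, the loads and conventional sources stay at their nominal values, so $h_k=0$ for $k\notin H$. With total volume $\mathcal V=\sum_kV_k$, the average temperature $\bar T=\mathbf 1^TVT/\mathcal V$ satisfies

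$$\mathcal V\dot{\bar T}=\mathbf 1^Th. \tag{2}$$

### B. Regulation service

The grid requests a change $r(t)/C_o$ in electric consumption, so the heat pumps must satisfy

$$\sum_{j\in H}h_j=r. \tag{3}$$

As in [6], a service with power rating $P>0$ and energy rating $E>0$ must follow every request in

$$\mathcal R(P,E)=\Big\{r:\ |r(t)|\le P,\ \Big|\int_0^tr\Big|\le E\ \text{ for all }t\Big\}.$$

The narrowest temperature band for this service is

$$\Delta(P,E)=\sup_{r\in\mathcal R(P,E)}\ \inf_h\ \|T\|_\infty,$$

where the infimum is over locally integrable $h$ satisfying (3). Since $h$ is chosen after $r$, a lower bound on $\Delta$ applies to every controller, including nonlinear ones with full preview.

**Remark 1.** Both modes of [1] produce such requests from the frequency deviation $\omega$. In Mode 1, $r$ is proportional to $\omega$, so the ratings bound $|\omega|$ and $|\int\omega|$. In Mode 2, $\omega$ is proportional to $\bar T$. By (2), $r$ is then proportional to $\dot\omega$, so the ratings bound $|\dot\omega|$ and $|\omega|$.

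### C. Heat pump admittances

A *route* $\sigma$ from $j\in H$ is a directed walk that leaves $j$ and stops on its first arrival in $H$. It carries the fraction $p_\sigma=\prod_{e\in\sigma}q_e/q_{\mathrm{tail}(e)}$ of the water leaving $j$. Let $\phi_\sigma$ be the product of $\phi_k=q_k/(V_ks+q_k)$ over its interior nodes, with multiplicity. Define

$$R_j=\sum_{\sigma\text{ from }j}p_\sigma\phi_\sigma,\qquad Y_j=V_js+q_j(1-R_j),\qquad Y=\sum_{j\in H}Y_j. \tag{4}$$

The probability kernel $R_j$ describes the time that water leaving $j$ needs to reach a heat pump. The admittances $Y_j$ are the column sums of the Schur complement of $sV+A$ onto $H$.

**Lemma 2 (Reduction).** Every solution of (1) satisfies

$$\|T\|_\infty=\max_{j\in H}\|T_j\|_\infty,\qquad \sum_{j\in H}h_j=\sum_{j\in H}Y_jT_j. \tag{5}$$

Any locally Lipschitz pump temperatures with $T_j(0)=0$ are produced by some $h$. Moreover, $Y'(0)=\mathcal V$.

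Let $v=\sum_{j\in H}V_j$ and $Q=\sum_{j\in H}q_j$, and set

$$\delta=\frac vQ,\qquad \tau_a=-\frac{Y''(0)}{2\mathcal V},\qquad \tau=2(\tau_a+\delta),\qquad N=\frac\tau\delta\ge2. \tag{6}$$

Here $\delta$ is the residence time in the heat pumps, and $\tau_a$ is the mean time since the water last left one. For a single loop with one pump and little mixing, $\tau$ is close to the circulation time.

## IV. Reserve Capacity of the Heating Network

The quantities that govern the reserve are

$$\rho(\nu)=\sum_{j\in H}|Y_j(\mathrm i\nu)|,\qquad \mu=\sup_{\nu\ge1/\tau}\frac{\min\{P,E\nu\}}{\rho(\nu)}. \tag{7}$$

A small value of $\rho(\nu)$ is a resonance: the waves sent out by every pump at frequency $\nu$ arrive back almost undamped and in phase. We also write

$$\Lambda_0=\log(2m)\log(mN),\qquad \Lambda=\Lambda_0\Big(1+\log^+\frac{P\tau}E\Big). \tag{8}$$

**Theorem 3 (Reserve capacity).** There is an absolute constant $C$ such that, for every network (1) and all $P,E>0$,

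$$\max\Big\{\frac E{\mathcal V},\ \frac\mu2\Big\}\ \le\ \Delta(P,E)\ \le\ \frac E{\mathcal V}+C\Lambda\mu .$$

The upper bound is achieved for all $r\in\mathcal R(P,E)$ by one causal allocation $h_j=\kappa_j(s)r$, where the $\kappa_j$ are stable, proper and rational, and $\sum_j\kappa_j=1$.

**Remark 4.** The term $E/\mathcal V$ is what the average temperature predicts. It has coefficient one in both bounds, so the whole thermal inertia is usable as $E/P\to\infty$. The term $\mu$ cannot be seen in the average temperature. Nonlinear control and preview improve on the linear allocation by a factor of at most $C\Lambda$.

The factor $\log N$ cannot be removed.

**Proposition 5.** Fix $P,E>0$. There is a sequence of networks (1) with $m=1$, $1\le\mathcal V\le3$, $1\le\tau\le6$ and $N\to\infty$, for which $\mu\le CP$ and $\Delta(P,E)\ge cP\log N$.

We now return to the combined network, where conventional sources $h^G$ respond to $\bar T$. Let these sources lie in $U=N_h\setminus H$.

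**Corollary 6 (Combined heat and power network).** Consider the system of [1] in Mode 1 or Mode 2, with nominal heat loads. Replace its heat pump by $m$ pumps at the same bus with total heat output $r$. For any $P,E>0$ there is a stable linear allocation, with inputs $r$ and $h^G$, that has the following properties.

1. The electrical variables, $h^G$ and $\bar T$ follow the same trajectories as with a single pump, and $T$ converges whenever they do. Hence the convergence and optimal power sharing results of [1], [2] remain valid, with the pumps counted as one unit.
2. Suppose the heating system and the allocation start at rest. Put $\bar g_k=\|h^G_k\|_\infty$ and $\Delta_G=\|A_{UU}^{-1}\bar g\|_\infty$. If $\|r\|_\infty+\mathbf 1^T\bar g\le P$ and $\mathcal V(\|\bar T\|_\infty+\Delta_G)\le E$, then
$$\|T\|_\infty\le E/\mathcal V+C\Lambda\mu+\Delta_G.$$

## V. Power Sharing among the Heat Pumps

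### A. Networks with little mixing

Fix a strongly connected graph of $n_J$ junctions and $n_P$ pipes with balanced positive flows. It has $\beta=n_P-n_J+1$ independent loops. The heat pumps sit at $m$ junctions, and a pump in the middle of a pipe counts as a junction that splits it.

Pipe $e$ has transit time $t_e>0$ and is a chain of $n$ nodes of volume $q_et_e/n$. Junction $k$ has volume $V_k^0/n$, with $V_k^0>0$ fixed. This is a network of the form (1). The residence time in pipe $e$ has variance $t_e^2/n$, so $n\to\infty$ is the plug flow limit.

### B. Three sharing rules

We compare the rules below. For each of them, $\Delta_n$ denotes the narrowest band that it guarantees on $\mathcal R(P,E)$.

| Sharing rule | Definition | $D$ |
|---|---|---|
| Fixed participation factors | $h_j=\alpha_jr$, with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$ | $\beta$ |
| Common temperature | $T_j$ is the same for all $j\in H$ | $\beta+(m-1)$ |
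| Best allocation | only (3) is imposed | $\beta+2(m-1)$ |

**Theorem 7 (Topological exponents).** Fix $P,E>0$ and one of the three rules, with its value of $D$.

1. For every vector $t$ of transit times, $\Delta_n\ge c\,n^{1/D}$ for all large $n$.
2. For Lebesgue almost every $t$, $\Delta_n\le C\,n^{1/D}(\log n)^4$ for all large $n$. For the third rule, this is achieved by the allocation of Theorem 3.

The constants depend on the network, $t$, $P$ and $E$, but not on $n$ or $\alpha$.

**Remark 8.** The band is homogeneous in $(P,E)$. For a fixed band and a fixed duration $E/P$, the guaranteed reserve therefore scales generically as $n^{-1/D+o(1)}$. Pumps in Mode 1 at a common bus have fixed participation factors. When $m\ge2$, they lose a power of $n$ against the best allocation, however their gains are tuned.

## VI. General Pipe Dynamics

### A. Problem statement

Real pipes delay and disperse the temperature profile, and they lose heat. To cover these effects, replace (1) by

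$$V_k\dot T_k=\sum_{e:\,l\to k}q_e(\phi_eT_l-T_k)-\lambda_kT_k+h_k. \tag{9}$$

Here $\lambda_k\ge0$, and $\phi_e$ is a nonnegative kernel with $0<\phi_e(0)\le1$ and finite second moment. A pure delay with attenuation is one example.

In (4), now use $\phi_k=q_k/(V_ks+q_k+\lambda_k)$, include the edge kernels in $\phi_\sigma$, and add $\lambda_j$ to $Y_j$. Set

$$\ell=Y(0),\qquad \mathcal V=Y'(0),\qquad Q=\sum_{j\in H}q_jR_j(0),$$

and keep (6)–(8). The average temperature is replaced by the lumped store $\mathcal V\dot x=-\ell x+r$, $x(0)=0$. Let $\Delta_0$ be the supremum of $\|x\|_\infty$ over $\mathcal R(P,E)$. For (1), these definitions agree with the earlier ones, with $\ell=0$ and $\Delta_0=E/\mathcal V$.

### B. Reserve capacity under general pipe dynamics

**Theorem 9.** For every network (9) and all $P,E>0$,

$$\max\{\Delta_0/3,\ \mu/2\}\le\Delta(P,E)\le\Delta_0+C\Lambda\mu,$$

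where $C$ is absolute. The upper bound is achieved by $h_j=\kappa_jr$, with kernels $\kappa_j$ that sum to one.

Since $\rho\ge\ell$, we have $\mu\le P/\ell$ when $\ell>0$. Heat losses thus cap the resonances behind Theorem 7.

## VII. Example

Consider a loop of $n$ equal nodes with flow $q$ and circulation time $t_c$. One node is a heat pump. Then $\delta=t_c/n$, $\tau=(n+1)\delta$, and

$$Y=q(1+\delta s)\big(1-(1+\delta s)^{-n}\big).$$

At $\nu=\delta^{-1}\tan(2\pi/n)\approx2\pi/t_c$ we have

$$|Y(\mathrm i\nu)|=q\,\frac{1-\cos^n(2\pi/n)}{\cos(2\pi/n)}\sim\frac{2\pi^2q}{n}.$$

For $n=400$ this is about $0.048q$. In the steady response to a sinusoidal request at this frequency, the pump temperature swings about 130 times as far as the average temperature.

For two pumps on a loop, Theorem 7 gives generic bands of order $n$, $n^{1/2}$ and $n^{1/3}$ under the three rules, up to logarithms. If the two transit times are equal, however, then $\rho(2\pi/t_1)=O(1/n)$ by (15) below, and every allocation needs a band of order at least $n$. The restriction to almost every $t$ is therefore necessary, and evenly spaced pumps forfeit the improvement.

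## VIII. Conclusion

For constant flows, the reserve that a heating network can guarantee is set, up to logarithmic factors, by its lumped storage and its circulation resonances. A linear allocation comes within these factors of every controller and can be combined with average temperature control. In generic lossless networks with little mixing and several pumps, it improves on fixed participation factors by a power that depends only on the numbers of loops and pumps.

The allocation needs a model of the network, and the constant $C$ has not been optimized. We have not shown that the factors in $\Lambda$ other than $\log N$ are necessary. Individual power limits leave the lower bounds valid, but matching upper bounds with such limits, or with variable flows, remain open.

## Appendix

Parts A–D treat the general model (9), which contains (1).

### A. Proof of Lemma 2

For $k\notin H$,

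$$T_k=\phi_k\sum_{e:\,l\to k}\frac{q_e}{q_k}\phi_eT_l.$$

Substitute this relation into itself repeatedly. The ratios $q_e/q_k$ are the transition probabilities of a Markov chain that moves against the flow. It reaches $H$ with probability one, so the remainder tends to zero on bounded time intervals. Hence $T_k=\sum_{j\in H}F_{kj}T_j$, with nonnegative kernels satisfying $\sum_j\|F_{kj}\|\le1$. This gives the first identity in (5).

Insert these expansions into the pump equations. A route $\sigma$ from $l$ has weight $\prod_{e\in\sigma}q_e/\prod_{k\text{ interior}}q_k=q_lp_\sigma$, and the weights of the routes ending at $j$ sum to $q_j$. Thus

$$h_j=(V_js+q_j+\lambda_j)T_j-\sum_{l\in H}q_lR_{jl}T_l, \tag{10}$$

where $R_{jl}$ is the part of $R_l$ due to routes ending at $j$. Summing over $j$ gives the second identity. By uniqueness of solutions, (10) also produces any prescribed pump temperatures.

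For (1), take all pump temperatures equal. Then (2) gives $Y=s\sum_kV_kF_k$, where $F_k=1$ on $H$ and $F_k=\sum_jF_{kj}$ elsewhere. Since $F_k(0)=1$, we get $Y'(0)=\mathcal V$. This is a form of Kac's formula for mean return times. ∎

### B. Elementary estimates

Route lengths have geometric tails, so each $R_j$ has a finite second moment. We can therefore write

$$Y_j=\ell_j+V_js+b_j(1-\Phi_j),$$

where $\ell_j\ge0$, $b_j=q_jR_j(0)$, and $\Phi_j$ is a probability kernel. The kernels $(Y_j-\ell_j)/s$ are nonnegative, and their norms sum to $\mathcal V$. So $\Pi=(Y-\ell)/(s\mathcal V)$ is a probability kernel with mean $\tau_a$.

**Lemma 10.** We have $\mathcal V\le Q\tau$. For $\nu\ge0$,

$$\max\big\{\ell,\ Q\big(\sqrt{1+\delta^2\nu^2}-1\big)\big\}\le\rho(\nu)\le\ell+\mathcal V\nu.$$

For $0\le\nu\le1/\tau$, also $\rho(\nu)\ge\mathcal V\nu/2$.

*Proof.* The probability kernel $\sum_jb_j\Phi_j/Q$ has mean $(\mathcal V-v)/Q$ and second moment $2\mathcal V\tau_a/Q$. Hence $\mathcal V^2-2\mathcal Vv\le(\mathcal V-v)^2\le2Q\mathcal V\tau_a$, which gives $\mathcal V\le Q\tau$.

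At $s=\mathrm i\nu$, we have $\operatorname{Re}Y_j\ge\ell_j$ and $|Y_j|\ge|b_j+\mathrm i\nu V_j|-b_j$. Summing gives $\rho\ge\ell$ and $\rho\ge|Q+\mathrm i\nu v|-Q$. The upper bound follows from the norms of $(Y_j-\ell_j)/s$. Finally, $\rho\ge\operatorname{Im}Y=\nu\mathcal V\operatorname{Re}\Pi\ge\nu\mathcal V(1-\nu\tau_a)$, and $\tau_a\le\tau/2$. ∎

The positivity in the next lemma is a standard property of Bernstein functions [13].

**Lemma 11.** Let $Z=a_0+a_1s+a_2(1-\Phi)$, where $a_0,a_2\ge0$, $a_1>0$, and $\Phi$ is a probability kernel with finite mean. Then $G=1/(1+Z)$ is a nonnegative kernel with norm $1/(1+a_0)$, first moment at most $Z'(0)$, and a density bounded by $(1+a_2)/a_1$. Also, $sG$ is a kernel.

*Proof.* Put $G_0=1/(1+a_0+a_2+a_1s)$. Its density is at most $1/a_1$, and $sG_0$ is a kernel. We have $G=G_0\sum_{k\ge0}(a_2\Phi G_0)^k$, and the series is nonnegative with norm at most $1+a_2$. The norm and first moment of $G$ are $G(0)$ and $-G'(0)$. ∎

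### C. Absorbing the high frequencies

Fix a real even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. It is used only in the analysis. Put

$$\chi_\eta(t)=\eta\chi(\eta t),\qquad c_0=\min\Big\{1,\frac1{4\|\chi'\|_1}\Big\},\qquad\gamma(\eta)=\inf_{\nu\ge\eta}\rho(\nu).$$

The next lemma is the main step. It says that the pumps can causally absorb all of a request except a remainder $Br$, which has almost no content at frequencies much above $\eta$.

**Lemma 12.** For each $\eta\ge c_0/\tau$ there are kernels $W_j$ and a nonnegative kernel $B$, with $\|B\|\le1$ and density $g$, such that

$$\sum_jY_jW_j=1-B,\qquad\|W_j\|\le\frac{C\Lambda_0}{\gamma(\eta)},\qquad\|g-\chi_\eta*g\|_1\le\frac1{16}.$$

Moreover, $sW_j$ and $sB$ are kernels.

*Proof. Step 1: construction.* Let $L=3/\gamma(\eta)$ and $I=\lceil\log_2m\rceil$. Define

$$w_j=L\Big(1+\sum_{u=0}^I\frac1{1+2^uLY_j}\Big),$$

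$$\Psi=\sum_jw_jY_j=LY+\sum_j\sum_{u=0}^I2^{-u}\frac{2^uLY_j}{1+2^uLY_j}. \tag{11}$$

By Lemma 11, $\|w_j\|\le L(I+2)$, and each fraction in (11) is one minus a nonnegative kernel of norm at most one. So $\Psi$ itself has the form required in Lemma 11, with

$$a_0\ge L\ell,\qquad a_1=Lv,\qquad a_2\le LQ+2m,\qquad\Psi'(0)\le L(I+2)\mathcal V.$$

For an integer $K\ge1$, set

$$G=\frac1{1+\Psi},\qquad B=G^K,\qquad W_j=w_j(G+\dots+G^K).$$

Since $\Psi G=1-G$, we have $\sum_jY_jW_j=1-B$. Also $\|W_j\|\le KL(I+2)$, and $sW_j$, $sB$ are kernels. It remains to show that $f=g-\chi_\eta*g$ has $\|f\|_1\le1/16$ for some $K\le C\log(mN)$.

*Step 2: from modulus to real part.* Fix $s=\mathrm i\nu$ with $|\nu|\ge\eta$. For $\operatorname{Re}z\ge0$,

$$\operatorname{Re}\frac z{1+z}=\frac{\operatorname{Re}z+|z|^2}{1+2\operatorname{Re}z+|z|^2}.$$

This is nonnegative, and it is at least $1/2$ when $|z|\ge1$. In particular, all terms of (11) have nonnegative real part.

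Put $y_j=L|Y_j|$, so that $\sum_jy_j\ge3$. The indices with $y_j\ge1/m$ contribute at least $2$ to this sum. For each of them, the least $u\ge0$ with $2^uy_j\ge1$ satisfies $u\le I$ and $2^{-u}\ge\min\{1,y_j/2\}$. Keeping only these terms gives

$$\operatorname{Re}\Psi\ge\frac12\sum_{y_j\ge1/m}\min\{1,y_j/2\}\ge\frac12.$$

Hence $|G(\mathrm i\nu)|\le2/3$ for $|\nu|\ge\eta$.

*Step 3: from frequency to time.* If $\ell\ge\eta\mathcal V$, then $\gamma(\eta)\le2\ell$ and $\|G\|\le2/5$. So $\|f\|_1\le C(2/5)^K$, and a constant $K$ suffices.

Otherwise $\gamma(\eta)\le2\eta\mathcal V$, so $1/\eta\le L\mathcal V$. We pass through $L^2$, as is usual for random walks [14]. The transform of $f$ vanishes for $|\nu|\le\eta$ and is at most $C(2/3)^K|G(\mathrm i\nu)|$ in modulus elsewhere. Plancherel's theorem and the density bound for $G$ give

$$\|f\|_2^2\le C(2/3)^{2K}\,\frac{1+LQ+2m}{Lv}.$$

The first moment of $g$ is at most $M=KL(I+2)\mathcal V$, and $1/\eta\le M$. Hence $\int|t||f|\,dt\le CM$. For any $t_0>0$, splitting the integral at $|t|=t_0$ gives

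$$\|f\|_1\le\sqrt{2t_0}\,\|f\|_2+CM/t_0.$$

Choose $t_0$ so that the last term equals $1/32$. Lemma 10 gives $\mathcal V/v\le N$. It also gives $\gamma(\eta)\ge c_0^2Q/(3N^2)$, so $LQ\le CN^2$. Therefore

$$\|f\|_1\le\frac1{32}+C(2/3)^K\sqrt{Km^2N^3}.$$

This is at most $1/16$ for $K=\lceil C\log(mN)\rceil$ with $C$ large enough. ∎

### D. Proofs of Theorems 3 and 9

Put $J=s\mathcal V/(\ell+s\mathcal V)$, a kernel with $\|J\|\le2$.

*Lower bounds.* For (1), the request $r=P$ on $[0,E/P]$ drives $\bar T$ to $E/\mathcal V$. For (9), identity (5) gives

$$x=\sum_j\Big(\frac{\ell_j}{\ell+s\mathcal V}+J\,\frac{Y_j-\ell_j}{s\mathcal V}\Big)T_j,$$

so $\|x\|_\infty\le3\|T\|_\infty$.

Next let $r=a\cos\nu t$ with $a=\min\{P,E\nu\}$, which belongs to $\mathcal R(P,E)$. If $T$ is bounded, (5) gives $\hat r=\sum_jY_j\hat T_j$ for the Laplace transforms at $s=\varepsilon+\mathrm i\nu$. We have $\varepsilon|\hat T_j|\le\|T\|_\infty$, and $\varepsilon\hat r\to a/2$ as $\varepsilon\downarrow0$. Hence

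$$a/2\le\rho(\nu)\|T\|_\infty, \tag{12}$$

and so $\Delta\ge\mu/2$.

*Upper bound, Step 1: storing the slow remainder.* Let $\gamma_0=\gamma(1/\tau)$, and take $W_j,B$ from Lemma 12 with $\eta=c_0/\tau$. By Lemma 10, $\gamma_0\le\ell+\mathcal V/\tau$. On $[\eta,1/\tau]$ we have $\rho\ge\max\{\ell,c_0\mathcal V/(2\tau)\}$. Thus $\gamma(\eta)\ge c_0\gamma_0/4$.

Translating $\chi_\eta$ by $t$ changes it by at most $|t|\eta\|\chi'\|_1$ in $L^1$. Since $\Pi$ has mean $\tau_a$, writing $g=\chi_\eta*g+f$ gives

$$\|B(1-\Pi)\|\le\tau_a\eta\|\chi'\|_1+2\|f\|_1\le1/4.$$

So $X=JB(1-\Pi)$ has $\|X\|\le1/2$, and $1/(1-X)$ is a kernel of norm at most $2$. Define

$$\Theta_j=\frac1{1-X}\Big(W_j+\frac B{\ell+s\mathcal V}\Big).$$

Since $Y/(\ell+s\mathcal V)=1-J(1-\Pi)$, we have $\sum_jY_j\Theta_j=1$. Furthermore,

$$\Theta_j-\frac B{\ell+s\mathcal V}=\frac1{1-X}\Big(W_j+\frac{BX}{\ell+s\mathcal V}\Big).$$

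The kernel $X/(\ell+s\mathcal V)=J^2B(1-\Pi)/(s\mathcal V)$ has norm at most $\min\{1/(2\ell),4\tau_a/\mathcal V\}\le4/\gamma_0$. Consequently,

$$\Big\|\Theta_j-\frac B{\ell+s\mathcal V}\Big\|\le\frac{C\Lambda_0}{\gamma_0}. \tag{13}$$

*Step 2: removing one octave at a time.* Let $\nu_k=2^k/\tau$, and let $k_*$ be the least $k\ge0$ with $E\nu_k\ge P$. For $1\le k\le k_*$, take $W_{j,k},B_k$ from Lemma 12 with $\eta=\nu_k$. Given $r\in\mathcal R(P,E)$, define

$$r_{k_*}=r,\qquad r_{k-1}=B_kr_k.$$

All $r_k$ lie in $\mathcal R(P,E)$, because $\|B_k\|\le1$. Since $\chi_\eta*r_k=\chi_\eta'*\int r_k$,

$$\|r_{k-1}\|_\infty\le\|\chi'\|_1\nu_kE+\|r_k\|_\infty/16.$$

Downward induction from $k_*$ gives $\|r_k\|_\infty\le E\nu_k/c_0$. Together with $\|r_k\|_\infty\le P$ and (7), this yields

$$\|r_k\|_\infty/\gamma(\nu_k)\le\mu/c_0,\qquad0\le k\le k_*. \tag{14}$$

Prescribe the pump temperatures

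$$T_j=\Theta_jr_0+\sum_{k=1}^{k_*}W_{j,k}r_k.$$

Then $\sum_jY_jT_j=r_0+\sum_k(r_k-r_{k-1})=r$, so (3) holds. The signal $Br_0/(\ell+s\mathcal V)=BB_1\cdots B_{k_*}x$ is bounded by $\Delta_0$. By (5), (13), (14) and Lemma 12,

$$\|T\|_\infty\le\Delta_0+C\Lambda_0(1+k_*)\mu\le\Delta_0+C\Lambda\mu.$$

*Step 3: stability of the allocation.* Write $T_j=S_jr$. Then $sS_j$ is a kernel, and (10) gives

$$\kappa_j=(V_js+q_j+\lambda_j)S_j-\sum_lq_lR_{jl}S_l.$$

If $\ell>0$, each $S_j$ is a kernel, and so is $\kappa_j$. If $\ell=0$, there are no losses, and $B$ and the $B_k$ are probability kernels with finite means. Then $S_j-1/(s\mathcal V)$ is a kernel. The common pole cancels in $\kappa_j$, because $\sum_lq_lR_{jl}/q_j$ is a probability kernel with finite mean.

For (1), every function in the construction is rational, and a rational kernel is stable and proper. ∎

### E. Proof of Proposition 5

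The construction adapts two known facts about random walks on abelian groups. Logarithmically many random generators give a spectral gap [15], while counting the reachable points bounds the mixing time from below [16].

Take one pump with flow $1$ and small volume $\delta$. Let $d$ parallel pipes lead from the pump back to it, with flows $1/d$ and transit times $t_k\in[1,2]$. Each pipe is a chain of $n$ equal nodes. Then $Y=\delta s+1-R$, $1\le\mathcal V\le3$ and $1\le\tau\le6$. As $n\to\infty$, the measure of $R$ converges weakly to that of $R_\infty=d^{-1}\sum_ke^{-st_k}$.

Draw the $t_k$ independently and uniformly. For $\nu\ge1/6$, the mean of $\cos\nu t_k$ is at most $|\sin(\nu/2)|/(\nu/2)\le1-4c_1$, with $c_1>0$ absolute. The function $\operatorname{Re}R_\infty(\mathrm i\nu)$ is 2-Lipschitz. Apply Hoeffding's inequality on a grid of spacing $c_1/2$. For $d=\lceil C\log(1/\delta)\rceil$, some choice of the $t_k$ then gives $\operatorname{Re}R_\infty\le1-2c_1$ on $[1/6,3/\delta]$.

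For large $n$ we obtain $\rho\ge c_1$ on this interval. Beyond it, $\rho\ge\delta\nu-2\ge1$. Hence $\mu\le CP$.

The pump temperature is $r/Y$, where

$$1/Y=\sum_{k\ge0}R^k(1+\delta s)^{-k-1}$$

is a sum of probability kernels. Let $K=\lfloor c_2\log(1/\delta)\rfloor$. For $c_2$ and $\delta$ small, the measures of $R_\infty^k$ with $k<K$ are together supported on at most

$$\binom{K+d}K\le\Big(\frac{e(K+d)}K\Big)^K\le\delta^{-1/2}$$

points. Let $\mathcal I$ be the union of the closed intervals of length $2K\delta$ that start at these points. With $R_\infty$ in place of $R$, Markov's inequality shows that each of the first $K$ terms gives $\mathcal I$ mass at least $1/2$. With $R$ and large $n$, the mass is at least $1/4$.

Put $t^*=\max\mathcal I$. Let $r(t)=P$ if $t^*-t\in\mathcal I$, and $r(t)=0$ otherwise. Then $\int r\le2PK\sqrt\delta\le E$ for small $\delta$, and the pump temperature at time $t^*$ is at least $PK/4$. Since $1/\delta\le N\le6/\delta$, the claim follows. ∎

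### F. Proof of Corollary 6

Define

$$z=(sV_U+A_{UU})^{-1}h^G,\qquad y=-A_{HU}z,\qquad\tilde r=r+\mathbf 1^Ty,$$

and let $h_j=\kappa_j\tilde r-y_j$ for $j\in H$. These outputs sum to $r$. Realize the last one as $r$ minus the others, so that this holds for all initial filter states. The matrix $A_{UU}$ is a nonsingular M-matrix. Hence the filter producing $z$ is stable and has a nonnegative impulse response with integral $A_{UU}^{-1}$.

The grid sees only $r/C_o$, and $\mathcal V\dot{\bar T}=r+\mathbf 1^Th^G$. So the equations for the electrical variables, $h^G$ and $\bar T$ are unchanged. If these variables converge, so do $r$ and all filter outputs. Then $T$ converges, because $-V^{-1}A$ is Hurwitz on the subspace $\bar T=0$. This proves the first claim.

For the second, $\|z\|_\infty\le\Delta_G$. Also $\|\mathbf 1^Ty\|_\infty\le\mathbf 1^T\bar g$, since $-\mathbf 1^TA_{HU}A_{UU}^{-1}=\mathbf 1^T$. Extend $z$ by zero on $H$. Then $T-z$ solves (1) with inputs $\kappa_j\tilde r$. By (2), $\int_0^t\tilde r=\mathcal V\bar T-\mathbf 1^TVz$. Thus $\tilde r\in\mathcal R(P,E)$, and Theorem 3 applies to $T-z$. ∎

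### G. Proof of Theorem 7

Constants may now depend on the graph, flows, $V_k^0$, $P$, $E$, and a compact box of positive transit times containing $t$. The quantities $\mathcal V$, $\tau$ and $N/n$ lie between positive constants. Let $\rho_n$ denote the function $\rho$ of the $n$th network, and put $\gamma_n=\inf_{\nu\ge1/\tau}\rho_n(\nu)$. Theorem 3 gives

$$c/\gamma_n\le\Delta(P,E)\le C+C(\log n)/\gamma_n.$$

Steps 1–3 estimate $\gamma_n$ for $D=\beta+2m-2$. They use the pigeonhole and Borel–Cantelli arguments of Diophantine approximation [17].

*Step 1: the plug flow limit.* Let $z_\sigma\in\mathbb Z^{n_P}$ count the passages of route $\sigma$ through each pipe. For $x\in\mathbb R^{n_P}$, put

$$f_j(x)=1-\sum_{\sigma\text{ from }j}p_\sigma e^{-\mathrm i\langle z_\sigma,x\rangle},\qquad F(x)=\sum_jq_j|f_j(x)|.$$

The function $F$ is Lipschitz and $2\pi$-periodic in each coordinate. Apply $|(1+\mathrm ia)^{-1}-e^{-\mathrm ia}|\le a^2/2$ to each pipe node and $|(1+\mathrm ia)^{-1}-1|\le|a|$ to each junction. Since route lengths have geometric tails, this gives

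$$|\rho_n(\nu)-F(\nu t)|\le C(\nu+\nu^2)/n. \tag{15}$$

Let $S$ be the span of the $z_\sigma$. We claim that $\dim S=d:=\beta+m-1$. Merge all heat pumps into one vertex. The circulations of the merged graph form a space of dimension $d$, which contains $S$. The flows are a strictly positive circulation, so directed cycles span this space. A directed cycle through the merged vertex is a route. Any other directed cycle is the difference of two routes, one with that detour and one without. This proves the claim.

The means $\bar z_j=\sum_{\sigma\text{ from }j}p_\sigma z_\sigma\in S$ are linearly independent, since only $\bar z_j$ has nonzero entries on the pipes leaving $j$. With $x_S$ the orthogonal projection of $x$ onto $S$, Taylor's formula gives

$$|f_j(x)-\mathrm i\langle\bar z_j,x\rangle|\le C|x_S|^2. \tag{16}$$

Thus $m$ directions enter $F$ at first order, and the other $d-m$ directions of $S$ enter only at second order. Set $\theta=m+(d-m)/2=(D+1)/2$.

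*Step 2: a resonance always exists.* Fix $c_3\in(0,1]$. For small $\varepsilon\ge1/n$, let

$$\mathcal K=\{x:\ |x|\le c_3,\ |x_S|\le\sqrt\varepsilon,\ |\langle\bar z_j,x\rangle|\le\varepsilon\text{ for all }j\}.$$

This set is convex and symmetric, with volume at least $c\varepsilon^\theta$. By (16), $F\le C\varepsilon$ on $\mathcal K$.

Put $\Omega=\sqrt{n\varepsilon}$. Averaging over $y$ in the torus shows that, for some $y$, the compact set

$$\{\nu\in[0,\Omega]:\ \nu t\in y+\mathcal K/2\ \ (\mathrm{mod}\ 2\pi)\}$$

has measure at least $c\Omega\varepsilon^\theta$. Subtract its least element. We obtain a set $\mathcal N\subseteq[0,\Omega]$ of the same measure, on which $\nu t\in\mathcal K$ modulo $2\pi$. By (15), $\rho_n\le C\varepsilon$ on $\mathcal N$.

If $\mathcal N\subseteq[0,1/\tau]$, Lemma 10 forces $\mathcal N\subseteq[0,C\varepsilon]$. This implies

$$\Omega\varepsilon^{\theta-1}=(n\varepsilon^D)^{1/2}\le C,$$

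which fails for $\varepsilon=C_1n^{-1/D}$ with $C_1$ large. With this $\varepsilon$ and all large $n$, there is therefore a frequency $\nu$ such that

$$1/\tau\le\nu\le\sqrt{n\varepsilon},\qquad\nu t\in\mathcal K\ \ (\mathrm{mod}\ 2\pi),\qquad\rho_n(\nu)\le Cn^{-1/D}. \tag{17}$$

This proves the lower bound for the best allocation.

*Step 3: much sharper resonances are rare.* We first show that the set $\{F\le\varepsilon\}$ has measure at most $C\varepsilon^\theta$ in the torus. Take a basis $\zeta_1,\dots,\zeta_d$ of the lattice generated by the $z_\sigma$. Let $u_k\in(-\pi,\pi]$ be congruent to $\langle\zeta_k,x\rangle$ modulo $2\pi$. If $x$ is uniform on the torus, then $u$ is uniform, because the $\zeta_k$ are linearly independent integer vectors.

Suppose $F(x)\le\varepsilon$. Taking real parts gives $q_jp_\sigma(1-\cos\langle z_\sigma,x\rangle)\le\varepsilon$ for each route $\sigma$ from $j$. Each $\zeta_k$ is an integer combination of finitely many $z_\sigma$, so $|u|\le C\sqrt\varepsilon$.

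Let $x'\in S$ solve $\langle\zeta_k,x'\rangle=u_k$ for all $k$. Then $F(x')=F(x)$ and $|x'|\le C\sqrt\varepsilon$. By (16), $|\langle\bar z_j,x'\rangle|\le C\varepsilon$ for all $j$. Since $u\mapsto x'$ is a linear isomorphism, these conditions confine $u$ to a set of volume $C\varepsilon^\theta$, as required.

Let $\underline\nu>0$ be a constant lower bound on $1/\tau$. For $\nu\ge\underline\nu$, the box dilated by $\nu$ meets at most $C\nu^{n_P}$ period cells. Hence

$$\operatorname{meas}\{t\text{ in the box}:\ F(\nu t)\le\varepsilon\}\le C\varepsilon^\theta. \tag{18}$$

Every route contains a pipe, and the gain of pipe $e$ is at most $(1+\nu^2t_e^2/n)^{-1/2}$. Therefore

$$\rho_n(\nu)\ge c\min\{1,\nu^2/n\}. \tag{19}$$

Put $\varepsilon_k=(2^kk^3)^{-1/D}$, with $k$ large. Suppose that $\gamma_n<\varepsilon_k$ for some $n\in[2^k,2^{k+1})$. By (19) and (15), there is $\nu\in[\underline\nu,C\sqrt{2^k\varepsilon_k}]$ with $F(\nu t)\le C\varepsilon_k$. Since $F$ is Lipschitz, we may take $\nu$ on a fixed grid of spacing $\varepsilon_k$. By (18), the set of such $t$ has measure at most

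$$C\sqrt{2^k\varepsilon_k}\;\varepsilon_k^{\theta-1}=Ck^{-3/2}.$$

By the Borel–Cantelli lemma, almost every $t$ in the box satisfies $\gamma_n\ge c\,n^{-1/D}(\log n)^{-3}$ for all large $n$. Countably many boxes cover all positive transit times. This proves the upper bound for the best allocation.

*Step 4: common temperature.* If all pumps have the same temperature, adding their equations gives the network in which they are merged into one junction. That network has the same pipes, one pump and $\beta+m-1$ loops. Steps 1–3 apply to it with $D=\beta+m-1$.

*Step 5: fixed participation factors.* The response is $\sum_j\alpha_jT^{(j)}$, where $T^{(j)}$ is the response when pump $j$ takes the whole request. The upper bound follows from the one-pump case, where $D=\beta$.

For the lower bound, regard pump $1$ as the only element of $H$, with admittance $Y$. Repeating the substitution of Part A with the other injections included gives

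$$YT_1=\sum_j\alpha_j\psi_jr.$$

Here $\psi_1=1$. For $j\ne1$, $\psi_j=\phi_j\sum_\sigma p_\sigma\phi_\sigma$, where the sum is over walks from $j$ that stop on reaching pump $1$.

Take $\nu$ from (17) with $D=\beta$. Then $\nu t$ is congruent to a vector of length at most $c_3$. The estimates used for (15) give $|\psi_j(\mathrm i\nu)-1|\le C(c_3+\varepsilon)$, with $C$ independent of $c_3$. This is at most $1/2$ if $c_3$ is chosen small and $n$ is large. Hence $|\sum_j\alpha_j\psi_j(\mathrm i\nu)|\ge1/2$ for every admissible $\alpha$. The argument for (12) now yields

$$\min\{P,E\nu\}/4\le|Y(\mathrm i\nu)|\,\Delta_n\le Cn^{-1/\beta}\Delta_n.$$

Since $\nu\ge1/\tau$, the left side is bounded below by a positive constant. ∎
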